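# Minimax Rates for Noisy Independent Component Analysis with Few Independent Error Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear model with $L$ measurements and $K$ independent kurtotic factors, in which error dependence is ruled out, up to fourth-order cumulants, for only $J$ known pairs of measurements. Loadings are well conditioned and evenly spread, each factor is about as strong as the noise, and an eighth-moment condition holds. We show that the minimax error for the loading directions from $N$ observations has order $\sqrt{L^3/(JN)}$ once $N\ge C(L^3/J)(\log L)^{12}$. This holds for every arrangement of the pairs and every $K$ up to a constant fraction of $\min\{J,L\}$. The lower bound covers all estimators. In large enough samples it persists when the pairs are fully independent. Under a quantitative rank condition, a closed-form correction of quasi-JADE attains this order asymptotically, scale included.

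**JEL codes:** C14, C38.

**Keywords:** noisy ICA, dependent errors, minimax lower bound, many measurements, cumulants.

## 1 Introduction

In noisy Independent Component Analysis (ICA), one observes $N$ independent copies of

$$Y=\Lambda X+U, \tag{1}$$

where $Y$ has $L$ components, $X$ collects $K$ independent non-Gaussian factors, and the error $U$ is independent of $X$. The object of interest is the loading matrix $\Lambda$.

Bonhomme and Robin (2009) showed that little needs to be known about $U$. If the cross-cumulants up to order four vanish for $J$ known pairs of errors, then $\min\{J,L\}$ kurtotic factors are generically identified. Their quasi-JADE estimator is root-$N$ consistent for fixed $L$. Thus $L$ pairs, out of roughly $L^2/2$, can suffice for $L$ factors. They leave the case of many measurements open. This paper asks how accurate any estimator can be in that case.

We study well-conditioned models in which the columns of $\Lambda$ have length of order one and entries of order $L^{-1/2}$, and the error covariance is bounded. Under an eighth-moment condition, the best attainable error for the directions of the columns is of order

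$$\sqrt{\frac LN}\times\sqrt{\frac{L^2}{J}}. \tag{2}$$

This holds for $K$ up to a constant fraction of $\min\{J,L\}$, once $N$ exceeds $L^3/J$ by a power of $\log L$. The first term is the rate with Gaussian errors. The second is the cost of unrestricted dependence outside the $J$ pairs. In effect, the sample size is multiplied by the fraction of pairs that are independent, however those pairs are arranged. With $J$ of order $L$, accurate estimation takes about $L^2$ observations instead of $L$. With one pair it takes about $L^3$.

The order in (2) is what one would guess from the size of the uncontaminated fourth-order cumulants. An estimator may use the whole distribution of $Y$, however, so a lower bound must hide a change in $\Lambda$ from every other feature of the data. We give two constructions that do so. The first works in finite samples, with errors that are close to normal and satisfy the cumulant restrictions exactly. The second works in large samples, with errors that are linear in independent shocks. It shows that full independence of the $J$ pairs does not improve the asymptotic worst-case rate.

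The closest earlier work is Auddy and Yuan (2025). For noise-free ICA they obtain the minimax rate $\sqrt{L/N}$, and they also study computational limits. Bing *et al.* (2023) give minimax bounds for loadings under isotropic Gaussian errors. Arora *et al.* (2012) and Kumar *et al.* (2024) allow Gaussian errors of unknown covariance. In these settings no fourth-order cumulant is contaminated, so the second term of (2) does not arise. Gassiat, Le Corff and Lehéricy (2022) allow unknown errors that split into two independent blocks, and recover the law of a light-tailed signal in fixed dimension. We know of no earlier bound that tracks the number of independent pairs.

Section 2 sets out the assumptions. Section 3 gives the lower bounds, and Section 4 gives estimators that match them. Section 5 evaluates the rate for several error structures, and Section 6 lists what remains open. Proofs are collected in the Appendix.

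## 2 Model and moment restrictions

### 2.1 The model

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The columns of $\Lambda$ are $\lambda_1,\dots,\lambda_K$, the coordinate vectors are $e_1,\dots,e_L$, and $\kappa_k$ is the fourth cumulant of $X_k$. The first two assumptions are those of Bonhomme and Robin.

**Assumption A1** *Equation (1) holds with $L\ge2$. The variables $X_1,\dots,X_K$ and the vector $U$ are mutually independent and centered, with finite fourth moments. Each $X_k$ has variance one.*

**Assumption A2** *There is a known set $\mathcal J$ of $J\ge1$ pairs $\ell<m$ such that, for $(\ell,m)\in\mathcal J$, every cumulant of $U$ of order two, three or four that involves both $U_\ell$ and $U_m$ is zero.*

For $a\in\mathbb R^L$ let $q(a)=(a_\ell a_m)_{(\ell,m)\in\mathcal J}\in\mathbb R^J$. Put $q_k=q(\lambda_k)$ and $Q_{\mathcal J}=[q_1,\dots,q_K]$. Bonhomme and Robin require $\Lambda$ and $Q_{\mathcal J}$ to have rank $K$. Uniform statements call for quantitative conditions, which we index by a constant $B$ and a scale $s>0$.

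**Assumption A3**

1. *$K\le L$, and the singular values of $\Lambda$ lie in $[1/B,B]$.*
2. *$|Q_{\mathcal J}z|\le Bs|z|$ for all $z$, and $|Q_{\mathcal J}z|\ge s|z|/B$ for all $z$ with at most two nonzero entries.*
3. *$|\kappa_k|\ge1/B$ and $\mathbb EX_k^8\le B$ for all $k$.*
4. *$\operatorname{Var}(U)\preceq BI_L$, and $\|U^{\mathrm T}AU-\mathbb EU^{\mathrm T}AU\|_4\le B\|A\|_F$ for all symmetric $A$.*

Let $\mathcal P(B,s)$ be the class of models satisfying A1 to A3, for given $L$, $K$ and $\mathcal J$. We take $B$ larger than an absolute constant. The letters $c$ and $C$ denote positive constants that depend only on $B$ and may change from line to line.

The lower bounds involve the weight that a column places on the pairs in $\mathcal J$:

$$\xi(\lambda)=\sum_{(\ell,m)\in\mathcal J}\Big(\lambda_\ell^2+\frac1L\Big)\Big(\lambda_m^2+\frac1L\Big).$$

When the entries of $\lambda$ are $O(L^{-1/2})$, this has order $J/L^2$. The next lemma shows that $s=\sqrt J/L$ is the typical scale of such loadings.

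**Lemma 1** *There is an absolute constant $c_0>0$ such that the following holds for every $\mathcal J$ and every $K\le\max\{1,c_0\min\{J,L\}\}$. Let $s=\sqrt J/L$, and let the entries of $\sqrt L\,\Lambda$ be independent fair signs. Then $\xi(\lambda_k)=4s^2$. With probability at least $0.9$, all singular values of $\Lambda$ and of $Q_{\mathcal J}/s$ lie in $[1/2,3/2]$.*

See Section A.1 for the proof. We measure errors up to the order and scale of the columns, by the pseudometric

$$d(\Lambda',\Lambda)=\min_\pi\max_k\ \sin\angle(\lambda'_{\pi(k)},\lambda_k),$$

where $\pi$ runs over permutations.

### 2.2 Moment restrictions

Call a multi-index $\alpha$, or the monomial $t^\alpha$, *clean* if $\alpha_\ell\alpha_m>0$ for some $(\ell,m)\in\mathcal J$. Assumption A2 says that the clean cumulants of $U$ vanish up to order four.

For $w\in\mathbb R^J$, let $A_w$ be the symmetric matrix with $a^{\mathrm T}A_wa=w\cdot q(a)$ for all $a$. Then $\|A_w\|_F\le|w|$. For symmetric $W$, Assumptions A1 and A2 give

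$$\sigma\equiv\mathbb E\,q(Y)=\sum_kq_k, \tag{3}$$

$$T(w,W)\equiv\sum_{(\ell,m)\in\mathcal J}\sum_{i,j}w_{\ell m}W_{ij}\operatorname{Cum}(Y_\ell,Y_m,Y_i,Y_j)=\sum_k\kappa_k(w\cdot q_k)\,\lambda_k^{\mathrm T}W\lambda_k. \tag{4}$$

We write $T(w,x,y)$ when $W=(xy^{\mathrm T}+yx^{\mathrm T})/2$. Given two independent observations $Y,Y'$, and with $A=A_w$, define

$$F(w,W)=\tfrac12(Y^{\mathrm T}AY-Y'^{\mathrm T}AY')(Y^{\mathrm T}WY-Y'^{\mathrm T}WY')-2(Y^{\mathrm T}AY')(Y^{\mathrm T}WY').$$

**Lemma 2** *In $\mathcal P(B,s)$ we have $\mathbb EF(w,W)=T(w,W)$, $\|F(w,W)\|_2\le C|w|\|W\|_F$, and $\operatorname{Var}(w\cdot q(Y))\le C|w|^2$.*

See Section A.2 for the proof.

## 3 Lower bounds

Call $\Lambda^0$ a *base point* if it satisfies parts 1 and 2 of A3 with $B/2$ in place of $B$, and if $\xi(\lambda_1^0)\le Bs^2$. Lemma 1 supplies base points for every $\mathcal J$. Both bounds below use only models that share columns $2,\dots,K$ with $\Lambda^0$. They therefore hold even if those columns and the factor distributions are known.

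### 3.1 Errors restricted through their cumulants

**Theorem 1** *Let $\Lambda^0$ be a base point and let $N\ge2$. For every estimator $\widehat\Lambda$ there is a model in $\mathcal P(B,s)$, with Laplace factors, under which*

$$\Pr\left\{d(\widehat\Lambda,\Lambda)\ge c\min\Big(\frac1s\sqrt{\frac LN},\ \frac1{(\log N)^6}\Big)\right\}\ge\frac17.$$

The proof occupies Sections A.3 and A.4. Convolution with a Laplace factor can be undone by a second-order differential operator. Moving the factor can therefore be offset, formally, by changing the error law. The change violates A2, and repairing the violation leaves a trace in the data. For a move of size $h$ in a typical coordinate, this trace has Hellinger size $O(sh)$. The remaining task is to turn the formal solution into a probability law without disturbing A2, with constants that do not depend on $L$.

The resulting errors are within total variation distance $C(\log N)^{-3}$ of $\mathcal N(0,I_L)$. Slight non-normality thus produces the full loss.

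### 3.2 Errors with fully independent pairs

Assumption A2 leaves cumulants of order five and above free. Bonhomme and Robin motivate it by errors of the form $U=\Pi\varepsilon$ with independent shocks $\varepsilon$. For these errors, clean cumulants of every order vanish. In large samples, the additional restrictions do not change the rate.

**Theorem 2** *Let $\Lambda^0$ be a base point. There is $N_0$, depending on $\Lambda^0$, $\mathcal J$, $B$ and $s$, with the following property. For $N\ge N_0$ and every estimator $\widehat\Lambda$, there is a model in $\mathcal P(B,s)$ under which*

$$\Pr\left\{d(\widehat\Lambda,\Lambda)\ge\frac cs\sqrt{\frac LN}\right\}\ge\frac17.$$

*In this model the factors are centered Poisson variables and $U=\Pi\varepsilon$ has independent shocks. No shock enters both $U_\ell$ and $U_m$ when $(\ell,m)\in\mathcal J$.*

See Section A.5 for the proof. The constant $c$ again depends only on $B$. The threshold $N_0$ is not explicit.

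## 4 Estimation

### 4.1 Estimation of loading directions

Like Auddy and Yuan (2025), we fit robust estimates of fourth-order quantities. The new point is the choice of restrictions to fit. Letting $w$ range over all of $\mathbb R^J$ in (4) would put $J$ in the error bound where $L$ should be. We use only

$$\mathcal W=\{z_1q(a)+z_2q(b):\ a,b\in\mathbb R^L,\ z_1,z_2\in\mathbb R\}.$$

Fix $\delta\in(0,1)$, and let $n$ be the smallest odd integer above $C_1(L+\log(1/\delta))$. The constants $C_1,C_2$ depend only on $B$.

1. Pair the observations and divide the pairs into $n$ equal blocks, discarding any remainder.
2. Let $\widehat T(w,x,y)$ be the median of the $n$ block averages of $F$.
3. Choose any loadings satisfying parts 1 and 2 of A3, and any kurtoses with absolute values in $[1/B,B]$, whose form $T'$ in (4) satisfies
$$|T'(w,x,y)-\widehat T(w,x,y)|\le C_2\sqrt{n/N}\,|w||x||y|\quad\text{for all }w\in\mathcal W,\ x,y\in\mathbb R^L.$$

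If a step is infeasible, return an arbitrary matrix with nonzero columns.

**Theorem 3** *For every $N$ and every model in $\mathcal P(B,s)$, with probability at least $1-\delta$,*

$$d(\widehat\Lambda,\Lambda)\le\frac Cs\sqrt{\frac{L+\log(1/\delta)}N}.$$

See Section A.6 for the proof. The bound does not depend on $K$. We make no claim that step 3 can be carried out in polynomial time.

Let $\rho_N$ be the infimum of the numbers $\rho$ for which some estimator achieves $d(\widehat\Lambda,\Lambda)\le\rho$ with probability at least $0.9$ throughout $\mathcal P(B,\sqrt J/L)$. Lemma 1 and Theorems 1 and 3 give the main result.

**Corollary 1** *For every $\mathcal J$, every $K\le\max\{1,c_0\min\{J,L\}\}$ and every $N\ge2$,*

$$c\min\left\{\sqrt{\frac{L^3}{JN}},\ \frac1{(\log N)^6}\right\}\le\rho_N\le C\sqrt{\frac{L^3}{JN}}.$$

*In particular, $\rho_N$ has order $\sqrt{L^3/(JN)}$ when $N\ge C(L^3/J)(\log L)^{12}$.*

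### 4.2 A closed-form estimator

In large samples, one explicit step achieves the same order and also recovers the scale of the columns. Start from preliminary estimates $\widetilde\Lambda$ and $\widetilde\kappa_j$, for instance those of quasi-JADE. Let $\widetilde x_j$ and $\widetilde w_j$ be the $j$th rows of the Moore–Penrose inverses of $\widetilde\Lambda$ and $[q(\widetilde\lambda_1),\dots,q(\widetilde\lambda_K)]$.

Let $\overline T$ be the average of $F$ over disjoint pairs of observations, and $\overline\sigma$ the sample mean of $q(Y)$. Set

$$u=\frac1{\widetilde\kappa_k}\big(\overline T(\widetilde w_k,\widetilde x_k,e_\ell)\big)_{\ell\le L},\qquad a=\widetilde w_k\cdot\overline\sigma-\sum_{j\ne k}\frac{\overline T(\widetilde w_k,\widetilde x_j,\widetilde x_j)}{\widetilde\kappa_j},$$

$$\widehat\lambda_k=\left(\frac a{\widetilde w_k\cdot q(u)}\right)^{1/2}u.$$

**Theorem 4** *Fix a model in $\mathcal P(B,s)$ with $\xi(\lambda_k)\le Bs^2$ and $|Q_{\mathcal J}z|\ge s|z|/B$ for all $z$. Suppose that, after aligning signs and order, the preliminary estimates have error $o_p(N^{-1/4})$. Then*

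$$\sqrt N(\widehat\lambda_k-\lambda_k)\to\mathcal N(0,V_k)\ \text{in distribution},\qquad\operatorname{tr}V_k\le CL/s^2.$$

See Section A.7 for the proof.

## 5 Examples

For the loadings of Lemma 1, the number of observations needed to reach a small accuracy $\rho$ has order $L^3/(J\rho^2)$. Table 1 evaluates this expression.

**Table 1: Sample size requirements**

| Pairs in $\mathcal J$ | $J$ | Order of $N\rho^2$ |
|---|---|---|
| All pairs | $L(L-1)/2$ | $L$ |
| Across two groups of sizes $g\le L-g$ | $g(L-g)$ | $L^2/g$ |
| One measurement with all others | $L-1$ | $L^2$ |
| Lags greater than $p$, with $p\le L-2$ | $(L-p)(L-p-1)/2$ | $L^3/(L-p)^2$ |
| One pair, with $K=1$ | $1$ | $L^3$ |

Two groups of comparable size are as good, up to a constant, as having every pair. A single measurement with an independent error is worse by a factor of order $L$, although it identifies almost as many factors.

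Gaussian errors provide a benchmark. Whatever their covariance, (4) then holds with all pairs $\ell\le m$ included. With these pairs, $|Q_{\mathcal J}z|$ is comparable to $\|\Lambda\operatorname{diag}(z)\Lambda^{\mathrm T}\|_F$, hence to $|z|$. The proof of Theorem 3 uses A2 only through (4), so it gives the rate $\sqrt{L/N}$. The loss in (2) thus requires errors that are both dependent and non-Gaussian.

## 6 Conclusion

A few independent error pairs are enough for identification, but each pair carries little information. For well-conditioned, evenly spread loadings at a fixed signal-to-noise ratio, the worst-case effective sample size is of order $NJ/L^2$ over the range covered by Corollary 1. The fourth-order restrictions of Bonhomme and Robin already deliver this order, and no other use of the data improves on it uniformly.

Three questions remain. Our bounds do not match for accuracies coarser than $(\log N)^{-6}$. The sample size from which Theorem 2 applies is not quantified. Finally, we have not determined how many observations a polynomial-time method needs in order to reach the optimal rate.

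# APPENDIX

## A Mathematical proofs

We write $m\sim\ell$ when the two indices form a pair in $\mathcal J$. The Hellinger distance is defined by $\mathfrak h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Its square is at most the total mass of $|P-P'|$, and it does not increase when the same independent vector is added to both laws. Throughout, $Z$ is standard normal in $\mathbb R^L$, with density $\gamma$.

### A.1 Proof of Lemma 1

The value of $\xi$ is immediate. So is the case $K=1$, since $|\lambda_1|=1$ and $|q_1|=s$.

For the other cases we use a consequence of the restricted isometry theorem of Adamczak *et al.* (2011, Section 3). For each $\psi$ there is $c(\psi)>0$ with the following property. Let $V_1,\dots,V_K$ be independent centered vectors in $\mathbb R^n$ with $|V_k|=\sqrt n$ and $\|w\cdot V_k\|_p\le\psi p|w|$ for all $w$ and $p\ge1$. If $K\le c(\psi)n$, then with probability at least $0.95$ the singular values of $n^{-1/2}[V_1,\dots,V_K]$ lie in $[1/2,3/2]$.

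Apply this to $V_k=\sqrt L\lambda_k$ with $n=L$, and to $V_k=Lq_k$ with $n=J$. In both cases $w\cdot V_k$ is a polynomial of degree at most two in independent signs, with $L^2$ norm $|w|$. Bonami's inequality bounds its $L^p$ norm by $(p-1)|w|$ for $p\ge2$, so $\psi=1$ works. ∎

### A.2 Proof of Lemma 2

Let $\Sigma=\operatorname{Var}(Y)$. The first term of $F$ has mean

$$\operatorname{Cov}(Y^{\mathrm T}AY,Y^{\mathrm T}WY)=T(w,W)+2\operatorname{tr}(A\Sigma W\Sigma).$$

The second has mean $-2\operatorname{tr}(A\Sigma W\Sigma)$. Hence $F$ is unbiased.

Call a centered vector *regular* if it satisfies part 4 of A3 with $C$ in place of $B$. Whittle's (1960) inequality gives $\|X^{\mathrm T}MX-\operatorname{tr}M\|_4\le C\|M\|_F$, so $\Lambda X$ is regular. If $V$ is regular, taking the matrix $xx^{\mathrm T}$ gives $\|x\cdot V\|_8\le C|x|$.

For independent regular $V,V'$, conditioning on $V'$ yields

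$$\|V^{\mathrm T}AV'\|_4\le C\big\||AV'|\big\|_4\le C\Big(\sum_i\|(AV')_i\|_4^2\Big)^{1/2}\le C\|A\|_F.$$

Applied to $\Lambda X$ and $U$, this shows that $Y$ is regular, which gives the variance bound. Applied to $Y$ and $Y'$, it bounds the bilinear terms in $F$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 A reduction used in both lower bounds

Let $\Lambda^0$ be a base point and $v_0=\lambda_1^0$. Let $\Lambda(v)$ be $\Lambda^0$ with its first column replaced by $v$.

**Lemma 3** *There are a set $I$ of at least $L/5$ coordinates and a number $r_0\in(0,1]$, the latter depending only on $B$, such that for $0<r\le r_0$ the cube*

$$\mathcal V_r=\Big\{v_0+\frac r{\sqrt L}\sum_{\ell\in I}\tau_\ell e_\ell:\ \tau\in[0,1]^I\Big\}$$

*has the following properties.*

*(a) For $v\in\mathcal V_r$, the matrix $\Lambda(v)$ satisfies parts 1 and 2 of A3.*

*(b) For $v\in\mathcal V_r$ and $\ell\in I$, we have $\sum_{\alpha\ \mathrm{clean}}(\partial_\ell v^\alpha)^2/\alpha!\le Cs^2$, the sum running over all orders.*

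*(c) Attach to each vertex $v$ a model with loadings $\Lambda(v)$. Suppose the laws of $Y$ at adjacent vertices satisfy $\mathfrak h\le1/(2\sqrt N)$. Then every estimator has $\Pr\{d(\widehat\Lambda,\Lambda(v))\ge cr\}\ge1/7$ at some vertex.*

**Proof.** Put $\xi=\xi(v_0)$, $\omega_m=v_{0m}^2+1/L$ and $b_\ell=\sum_{m\sim\ell}\omega_m$. Then

$$\frac1L\sum_\ell b_\ell\le\sum_\ell\omega_\ell b_\ell=2\xi.$$

So more than $L/2$ coordinates have $b_\ell\le4\xi$. Split these into two sets whose sizes differ by at most one. Each has at least $L/5$ elements. Let $I$ be the one on which $v_0$ has the smaller norm. Note that $v_m^2\le2\omega_m$ on $\mathcal V_r$.

(a) We have $|v-v_0|\le r$ and $|v_\ell v_m-v_{0\ell}v_{0m}|\le3r\sqrt{\omega_\ell\omega_m}$. Hence $|q(v)-q(v_0)|\le3r\sqrt B\,s$. For small $r_0$, these changes fit within the margin between $B/2$ and $B$.

(b) Substitute $\alpha=\beta+e_\ell$. The sum becomes

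$$\sum_\beta(\beta_\ell+1)\frac{v^{2\beta}}{\beta!}\mathbf 1\{\beta+e_\ell\text{ clean}\}=e^{|v|^2}\,\mathbb E\big[(\beta_\ell+1)\mathbf 1\{\beta+e_\ell\text{ clean}\}\big],$$

where on the right the $\beta_m$ are independent Poisson variables with means $v_m^2$. The indicator is at most

$$\sum_{m\sim\ell}\beta_m+\sum_{(i,j)\in\mathcal J,\ \ell\notin\{i,j\}}\beta_i\beta_j,$$

which does not involve $\beta_\ell$. The sum is therefore at most $e^{|v|^2}(1+v_\ell^2)(2b_\ell+4\xi)\le Cs^2$.

(c) Two vertices $v,v'$ have the same part $a$ outside $I$, and $|a|^2\ge|v_0|^2/2$. Therefore

$$\sin\angle(v,v')=\frac{|v\wedge v'|}{|v||v'|}\ge\frac{|a||v-v'|}{|v||v'|}\ge c|v-v'|.$$

Columns with different indices make an angle whose sine is at least $B^{-2}$. So $d(\Lambda(v),\Lambda(v'))\ge c|v-v'|$.

Choose the vertex closest to $\widehat\Lambda$ in $d$, and let $D$ be its Hamming distance from the true vertex. The triangle inequality gives $d(\widehat\Lambda,\Lambda(v))\ge cr\sqrt{D/L}$.

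The laws of the sample at adjacent vertices have total variation distance at most $\sqrt N\mathfrak h\le1/2$. Under a uniformly drawn vertex, each bit is thus misclassified with probability at least $1/4$. This is Assouad's argument (Tsybakov, 2009, Theorem 2.12), and it gives $\mathbb ED\ge\#I/4$ at some vertex. Since $D\le\#I$, it follows that $\Pr\{D\ge\#I/8\}\ge1/7$ there. ∎

We also record how part 4 of A3 will be checked. If $R$ is independent of $Z$ and $\mathbb E|R|^8\le1$, expanding the quadratic form gives

$$\|(Z+R)^{\mathrm T}A(Z+R)-\operatorname{tr}A\|_4\le C_0\|A\|_F \tag{5}$$

with $C_0$ absolute. The same holds, with a larger $C_0$, after reweighting the joint law by a density bounded by $3/2$. Centering at the mean at most doubles the bound, and $A=xx^{\mathrm T}$ controls the variance. Thus (5) implies part 4 of A3 once $B$ exceeds an absolute constant.

### A.4 Proof of Theorem 1

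Hermite perturbations and moment matching are standard in lower bounds near the Gaussian law (e.g., Diakonikolas, Kane and Stewart, 2017). We need a version whose constants are free of the dimension.

**Lemma 4** *Let $n\ge14$ be an integer, and let $H$ be a polynomial of degree at most six with $\|H(Z)\|_2\le1/(128n^3)$. There is a function $H^*$ such that $|H^*|\le1/4$, $\|H^*-H\|_2\le2^{-n}$, and $H^*-H$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most six.*

**Proof.** Polynomials $P$ of degree at most six satisfy $\|P\|_p\le(p-1)^3\|P\|_2$ for $p\ge2$ (Janson, 1997, Theorem 5.10). Let $[P]_b$ be $P$ clipped to $[-b,b]$. For each integer $i\ge1$ we have $|P-[P]_b|\le|P|^i/b^{i-1}$, so

$$\|P-[P]_b\|_2\le b\,\big(8i^3\|P\|_2/b\big)^i. \tag{6}$$

Put $b_j=2^{-j-3}$ and $P_0=H$. Let $P_{j+1}$ be the orthogonal projection of $P_j-[P_j]_{b_j}$ on the polynomials of degree at most six. Write $x_j=\|P_j\|_2/b_j$.

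With $i=n$, (6) gives $\|H-[H]_{b_0}\|_2\le2^{-n-3}$. Hence $x_1\le2^{1-n}\le2^{-13}$. With $i=2$, it gives $x_{j+1}\le2^{13}x_j^2$. By induction, $x_j\le2^{1-n}$ for all $j\ge1$.

Set $H^*=\sum_{j\ge0}[P_j]_{b_j}$. Then $|H^*|\le1/4$, and the projection of $H^*$ is $\sum_j(P_j-P_{j+1})=H$. Finally,

$$\|H^*-H\|_2\le2^{-n-3}+\sum_{j\ge1}b_jx_j\le2^{-n}.\qquad∎$$

For a polynomial $p(t)=\sum p_\alpha t^\alpha$, let $H[p]=\sum p_\alpha\mathrm{He}_\alpha$, where the $\mathrm{He}_\alpha$ are the Hermite polynomials. Then

$$\mathbb E\big[H[p](Z)e^{t\cdot Z}\big]=p(t)e^{|t|^2/2},\qquad\|p\|^2\equiv\|H[p]\|_2^2=\sum_\alpha\alpha!\,p_\alpha^2.$$

Deleting monomials cannot increase this norm. For homogeneous $p$ of degree $j$, the norm is $\sqrt{j!}$ times the Frobenius norm of the symmetric coefficient tensor. Since symmetrization is a contraction, $\|pp'\|\le C\|p\|\|p'\|$ for polynomials of degree at most four, uniformly in $L$.

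Choose

$$n=14+\lceil\log_2N\rceil,\qquad\epsilon=c_1n^{-3},\qquad r=\min\Big\{\epsilon^2,\ \frac{c_2}s\sqrt{\frac LN}\Big\},$$

where $c_1,c_2$ are small constants depending on $B$. In particular $r\le r_0$. Let $v$ be a vertex of $\mathcal V_r$.

**A signed error law.** The factors have the Laplace law with variance one. Its moment generating function is $M(z)=(1-z^2/2)^{-1}$, its fourth cumulant is $3$, and we denote its density by $f_1$. Let $f_2$ be the density of twice such a variable. Then $f_1\le2f_2$ and $f_1*f_2=(4f_2-f_1)/3\le2f_2$.

Let $S$ equal zero with probability $1-\epsilon$ and have density $f_2$ otherwise. Denote its law by $\mu$ and its moment generating function by $M_S$. For $S$ independent of $X_1$, the two inequalities show that $S+X_1$ has a density $h$ with respect to $\mu$, with $0\le h\le2/\epsilon$.

Put $g_v(t)=\{(v_0\cdot t)^2-(v\cdot t)^2\}/2$. Then

$$\frac{M(v_0\cdot t)}{M(v\cdot t)}=1+g_v(t)M(v_0\cdot t). \tag{7}$$

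Let $k_{2,v}$ and $k_{4,v}$ be the sums of the clean terms of degrees two and four in the Taylor series of the even function

$$\log M(v\cdot t)-\log M(v_0\cdot t)-\log M_S(v_0\cdot t).$$

Set $p_v=k_{2,v}+k_{4,v}+k_{2,v}^2/2$, so that $\log(1+p_v)=k_{2,v}+k_{4,v}+O(|t|^6)$. For $t$ near zero define

$$\Phi_v(t)=e^{|t|^2/2}(1+p_v(t))\,M_S(v_0\cdot t)\,\frac{M(v_0\cdot t)}{M(v\cdot t)}. \tag{8}$$

This function is even and equals one at zero. By construction, $\log\Phi_v$ has no clean term of degree at most four. By (7), $\Phi_v$ is the transform of $Sv_0+Z$ when $(S,Z)$ is given the signed density

$$1+H[p_v](Z)+h(S)\,H[(1+p_v)g_v](Z) \tag{9}$$

with respect to $\mu\otimes\gamma$.

**A probability law with the same moments.** The second and fourth cumulants of $S$ are $O(\epsilon)$, and $|v-v_0|\le\epsilon^2$. Hence

$$\|k_{2,v}\|+\|k_{4,v}\|+\|p_v\|\le C\epsilon,\qquad\|(2/\epsilon)(1+p_v)g_v\|\le C\epsilon.$$

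For small $c_1$, Lemma 4 applies to $H[p_v]$ and to $(2/\epsilon)H[(1+p_v)g_v]$. Call the resulting functions $G_v$ and $G'_v$. Replace (9) by

$$1+G_v(Z)+\tfrac12\epsilon h(S)\,G'_v(Z). \tag{10}$$

This density takes values in $[1/2,3/2]$. It gives the same integral as (9) to every polynomial in $(S,Z)$ of degree at most four.

Thus (10) is a probability density, and under it $U_v=Sv_0+Z$ is centered and satisfies A2 exactly. For small $c_1$ we have $\int|zv_0|^8\mu(dz)\le1$, so (5) gives part 4 of A3. By Lemma 3(a), the model with loadings $\Lambda(v)$ and error $U_v$ belongs to $\mathcal P(B,s)$. The total variation distance of $U_v$ from $\mathcal N(0,I_L)$ is at most $\epsilon+\|G_v\|_2+\|G_v'\|_2\le Cn^{-3}$.

**Distance between adjacent models.** Let $P_v$ be the law of $vX_1+U_v$. The remaining factors are common to all models and can be ignored.

Using (9) in place of (10) changes $P_v$ by a signed measure of total absolute mass at most $2\cdot2^{-n}$. By (8), the result has transform

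$$e^{|t|^2/2}(1+p_v(t))\,M_S(v_0\cdot t)M(v_0\cdot t),$$

which depends on $v$ only through $p_v$.

Let $\overline P_v$ be the convolution of the law of $(S+X_1)v_0$, where $S\sim\mu$, with the probability density $(1+G_v)\gamma$. It differs from the preceding signed measure by total absolute mass at most $2^{-n}$. Hence $\mathfrak h^2(P_v,\overline P_v)\le3\cdot2^{-n}$. Also,

$$\mathfrak h(\overline P_v,\overline P_{v'})\le\|G_v-G_{v'}\|_2\le\|p_v-p_{v'}\|+2\cdot2^{-n}.$$

Together these give

$$\mathfrak h(P_v,P_{v'})\le\|p_v-p_{v'}\|+4\cdot2^{-n/2}.$$

The terms involving $v_0$ cancel in $k_{j,v}-k_{j,v'}$. For adjacent vertices, integrating Lemma 3(b) along the edge therefore yields

$$\|p_v-p_{v'}\|\le C\Big(\sum_{\alpha\ \mathrm{clean}}\frac{(v^\alpha-v'^\alpha)^2}{\alpha!}\Big)^{1/2}\le\frac{Csr}{\sqrt L}.$$

For small $c_2$, we obtain $\mathfrak h(P_v,P_{v'})\le1/(2\sqrt N)$. Lemma 3(c) proves the theorem, since $\epsilon^2\ge c(\log N)^{-6}$. ∎

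### A.5 Proof of Theorem 2

Let $\mathcal H$ be the Hilbert space of real sequences $(z_\alpha)_{|\alpha|\ge2}$ with squared norm $\sum z_\alpha^2/\alpha!$. Put $\phi(x)=(x^\alpha)_{|\alpha|\ge2}$. The map $\phi:\mathbb R^L\to\mathcal H$ is smooth.

For a finitely supported positive measure $\nu$ on $\mathbb R^L$, let $P_\nu$ be the law of $Z+\sum_xx\,\varepsilon_x$. Here the $\varepsilon_x$ are centered Poisson variables with variances $\nu(\{x\})$, independent of each other and of $Z$.

**Lemma 5** *For any two such measures, $\mathfrak h(P_\nu,P_{\nu'})\le\frac12\big\|\int\phi\,d(\nu'-\nu)\big\|_{\mathcal H}$.*

**Proof.** Let $\nu_\tau=(1-\tau)\nu+\tau\nu'$. The density of $P_{\nu_\tau}$ is $f_\tau=R_\tau*\gamma$, where $R_\tau$ is the law of the Poisson part. Differentiating the characteristic function in $\tau$ gives $\partial_\tau f_\tau=R_\tau*(\gamma G)$, where

$$G(z)=\int\big(e^{x\cdot z-|x|^2/2}-1-x\cdot z\big)\,d(\nu'-\nu)(x).$$

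The Hermite expansion of the integrand shows that $\|G(Z)\|_2=\|\int\phi\,d(\nu'-\nu)\|_{\mathcal H}$. By Cauchy–Schwarz, $(\partial_\tau f_\tau)^2\le f_\tau\cdot R_\tau*(\gamma G^2)$. Hence $\int(\partial_\tau\sqrt{f_\tau})^2\le\|G(Z)\|_2^2/4$. Integrating over $\tau\in[0,1]$ gives the claim. ∎

Let $\mathcal X$ be the set of vectors whose support contains no pair of $\mathcal J$. Let $\mathcal H_0\subset\mathcal H$ consist of the sequences whose clean coordinates vanish.

We claim that $\phi(\mathcal X)$ spans a dense subspace of $\mathcal H_0$. It is clearly contained in $\mathcal H_0$. Suppose $z\in\mathcal H_0$ is orthogonal to it. Then the entire function $\sum z_\alpha x^\alpha/\alpha!$ vanishes on $\mathcal X$. If $\alpha$ is not clean, $\mathcal X$ contains the coordinate subspace on the support of $\alpha$, so $z_\alpha=0$. Thus $z=0$, proving the claim.

Take $I$ from Lemma 3. By part (b), the clean part of $\partial_\ell\phi(v_0)$ has norm at most $Cs$ for $\ell\in I$. By the claim, the remaining part can be approximated within $s$ by a finite combination of elements of $\phi(\mathcal X)$. So there are $\pi_1,\dots,\pi_H\in\mathcal X$ and real numbers $a_{\ell j}$ such that

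$$\Big\|\partial_\ell\phi(v)-\sum_{j=1}^Ha_{\ell j}\phi(\pi_j)\Big\|_{\mathcal H}\le Cs\qquad(\ell\in I) \tag{11}$$

at $v=v_0$. By continuity, after increasing $C$ by one, (11) holds in a neighborhood of $v_0$.

For a small $\nu_0>0$, set

$$\nu_j(v)=\nu_0-\sum_{\ell\in I}a_{\ell j}(v_\ell-v_{0\ell}),\qquad U_v=Z+\sum_j\pi_j\varepsilon_j,$$

where the $\varepsilon_j$ are independent centered Poisson variables with variances $\nu_j(v)$. Shrink the neighborhood so that $0<\nu_j(v)<2\nu_0$ on it.

This error has the required form, with $\Pi=[I_L,\pi_1,\dots,\pi_H]$, and therefore satisfies A2. For small enough $\nu_0$, its Poisson part has eighth moment at most one, so (5) gives part 4 of A3. Let the factors be centered Poisson variables with variance one. Their fourth cumulant is one.

The law of $vX_1+U_v$ is $P_\nu$, where $\nu$ has mass one at $v$ and mass $\nu_j(v)$ at $\pi_j$. Take $r=(c_3/s)\sqrt{L/N}$. For $N\ge N_0$, we have $r\le r_0$ and $\mathcal V_r$ lies in the neighborhood above. Lemma 5 and (11) give $\mathfrak h\le Csr/\sqrt L$ at adjacent vertices. This is at most $1/(2\sqrt N)$ for a small $c_3$ depending only on $B$. Lemma 3(a) and (c) complete the proof. ∎

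### A.6 Proof of Theorem 3

Since $s/B\le|q_1|\le B^2$, we have $s\le B^3$. The bound is therefore trivial when $N<2n$. Assume $N\ge2n$, and put $\eta=C_2\sqrt{n/N}$.

**Accuracy of the medians.** We combine medians of means with a Vapnik–Chervonenkis (VC) bound, as in Depersin (2020). Each block contains at least $N/(4n)$ pairs. By Lemma 2 and Chebyshev's inequality, for large $C_2$, a block average $\overline F$ satisfies

$$\Pr\{|\overline F(w,x,y)-T(w,x,y)|>\eta|w||x||y|\}\le1/8.$$

For $w\in\mathcal W$, these events belong to the family $\{(\overline F(w,x,y)-z)^2>z'\}$. This family is defined by one polynomial inequality of bounded degree, with $4L+4$ real parameters. A single inequality of degree $D$ with $p$ parameters defines a class of VC dimension at most $2p\log_2(8eD)$ (Goldberg and Jerrum, 1995). Here the dimension is thus $O(L)$.

For a class of VC dimension $V$, the expected uniform deviation of $n$-sample frequencies from probabilities is $O(\sqrt{V/n})$ (Vershynin, 2018, Theorem 8.3.23). The bounded differences inequality adds at most $\sqrt{\log(1/\delta)/(2n)}$, with probability $1-\delta$. For large $C_1$ the total is at most $1/4$.

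On this event, for every $(w,x,y)$, at most $3/8$ of the blocks are inaccurate. Hence the true parameter is feasible in step 3. The feasible set is semialgebraic in the data, so a measurable choice exists. The chosen $(\Lambda',\kappa')$ satisfies

$$|T(w,x,y)-T'(w,x,y)|\le2\eta|w||x||y|\qquad(w\in\mathcal W). \tag{12}$$

**From cumulants to directions.** This step is a quantitative version of the uniqueness of three-way decompositions in Leurgans, Ross and Abel (1993), using only test vectors in $\mathcal W$.

Let $x_k$ and $y_j$ be the rows of the Moore–Penrose inverses of $\Lambda$ and $\Lambda'$. Their norms are at most $B$. Fix $k$, and put $q_j'=q(\lambda_j')$ and $z_j=\kappa'_j(\lambda'_j\cdot x_k)$. Taking $x=x_k$ in (12) gives

$$\Big|\kappa_k(w\cdot q_k)\lambda_k-\sum_jz_j(w\cdot q'_j)\lambda'_j\Big|\le C\eta|w|\qquad(w\in\mathcal W). \tag{13}$$

Take the inner product of the vector in (13) with $y_j$, and choose

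$$w=\kappa_k(\lambda_k\cdot y_j)q_k-z_jq'_j\in\mathcal W.$$

This gives $|w|^2\le C\eta|w|$. So each vector $z_jq_j'$ lies within $C\eta$ of the line spanned by $q_k$.

Let $j^*$ maximize $|z_j|$. For $j\ne j^*$, the matrix $[z_jq'_j,\ z_{j^*}q'_{j^*}]$ is within $C\eta$ of a matrix of rank at most one. By part 2 of A3, its second singular value is at least $|z_j|s/B$. Hence

$$\max_{j\ne j^*}|z_j|\le C\eta/s.$$

Now choose $w=q_k/|q_k|$ in (13). The terms with $j\ne j^*$ have a sum of norm at most

$$B\,\max_{j\ne j^*}|z_j|\,\Big(\sum_j(w\cdot q_j')^2\Big)^{1/2}\le B\cdot\frac{C\eta}s\cdot Bs.$$

Thus $\kappa_k|q_k|\lambda_k$ is within $C\eta$ of a multiple of $\lambda'_{j^*}$. Its norm is at least $s/B^3$, so $\sin\angle(\lambda_k,\lambda'_{j^*})\le C\eta/s$.

Distinct columns of $\Lambda$ make an angle whose sine is at least $B^{-2}$. If $\eta/s$ is below a small constant, the map $k\mapsto j^*$ is therefore a permutation, and $d(\Lambda',\Lambda)\le C\eta/s$. Otherwise this bound follows from $d\le1$. ∎

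### A.7 Proof of Theorem 4

Let $x_j,w_j$ be the population values of $\widetilde x_j,\widetilde w_j$. Then $|x_j|\le B$ and $|w_j|\le B/s$. Let $\zeta=o_p(N^{-1/4})$ be the size of the preliminary error. The products $\widetilde x_j\cdot\lambda_i$ and $\widetilde w_j\cdot q_i$ are $O_p(\zeta)$ for $i\ne j$, and $1+O_p(\zeta)$ for $i=j$.

Let $u^0,a^0$ be defined like $u,a$, with $T,\sigma$ in place of $\overline T,\overline\sigma$. By (4), $u^0=t\lambda_k+O_p(\zeta^2)$ for a scalar $t$ tending to one in probability. By (3) and (4),

$$a^0=\sum_i(\widetilde w_k\cdot q_i)\Big(1-\kappa_i\sum_{j\ne k}\frac{(\widetilde x_j\cdot\lambda_i)^2}{\widetilde\kappa_j}\Big)=\widetilde w_k\cdot q_k+O_p(\zeta^2).$$

Indeed, both factors are $O_p(\zeta)$ when $i\ne k$, and the bracket is $1+O_p(\zeta^2)$ when $i=k$.

The map $(w,u,a)\mapsto(a/(w\cdot q(u)))^{1/2}u$ is smooth near $(w_k,\lambda_k,1)$. It sends $(\widetilde w_k,t\lambda_k,\widetilde w_k\cdot q_k)$ exactly to $\lambda_k$. Linearizing gives

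$$\widehat\lambda_k-\lambda_k=\Delta_u+\lambda_k\big(\tfrac12\Delta_a-\lambda_k^{\mathrm T}A_{w_k}\Delta_u\big)+o_p(N^{-1/2}), \tag{14}$$

where, with $W=\sum_{j\ne k}x_jx_j^{\mathrm T}/\kappa_j$,

$$y\cdot\Delta_u=\frac{(\overline T-T)(w_k,x_k,y)}{\kappa_k},\qquad\Delta_a=w_k\cdot(\overline\sigma-\sigma)-(\overline T-T)(w_k,W).$$

Apart from at most one unpaired observation, these are averages of centered independent terms, one for each pair. The central limit theorem gives asymptotic normality.

We have $\|W\|_F^2\le CK$. By Lemma 2,

$$N\operatorname{Var}(y\cdot\Delta_u)\le C|y|^2/s^2,\qquad N\operatorname{Var}(\Delta_a)\le CK/s^2.$$

The definition of $\xi$ gives $\sum_{m\sim\ell}\lambda_{mk}^2\le L\,\xi(\lambda_k)$ for every $\ell$. Applying Cauchy–Schwarz to each row of $A_{w_k}$,

$$|A_{w_k}\lambda_k|^2\le\|A_{w_k}\|_F^2\,L\,\xi(\lambda_k)\le CL.$$

Since $K\le L$, each of the three terms in (14) has expected squared norm at most $CL/(Ns^2)$. This proves the bound on $\operatorname{tr}V_k$. ∎
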